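\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{fullpage,framed}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\bG}{\bar{G}}
\newcommand{\hh}{\hat{h}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Value of Adaptive Sampling for Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An importance sampling distribution for SGD can be fixed beforehand from prior knowledge, or it can be learned during the optimization. We determine how much learning can gain, and how often the distribution must change to realize the gain. Consider convex finite sums whose vector of Lipschitz constants is known to lie in some convex set. We prove that any solver that makes $T$ queries and uses $r$ sampling distributions is matched, up to a constant factor in the worst-case error, by clipped SGD with one fixed distribution and $\cO(T\min\{r,T^{1/3}\}^2)$ steps. This is tight for all $T$ and $r$. Hence a bounded number of pilot runs gains only constant factors, a polynomial speed-up requires polynomially many updates, and unrestricted adaptivity can at best reduce $T^{5/3}$ queries to $T$. For every permutation-invariant prior we also determine the minimax error, for all $T$ and $r$, up to universal constants.
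\end{abstract}

\section{Introduction}

Many learning problems come down to empirical risk minimization (ERM). Given data $x_1,\dots,x_n$, a loss $\ell$ and a domain $\W\subseteq\R^d$, the task is
\begin{equation}\label{eq:erm}
\min_{w\in\W} L(w):=\sum_{i=1}^n f_i(w),\qquad f_i(w):=\frac1n\,\ell(x_i,w).
\end{equation}
Stochastic gradient descent (SGD) and its relatives inspect one data point at a time. When a few points have much larger gradients than the rest, it pays to inspect those more often.

There are two ways of deciding which points these are. The first derives a sampling distribution from prior knowledge of the gradient norms and keeps it throughout \citep{needell,zhao}. The second learns the distribution while optimizing \citep{alain,stich,namkoong,salehi}. Taking the second route, \citet{borsos} gave a bandit algorithm whose cumulative variance has regret $\tilde{\cO}(n^{1/3}T^{2/3})$ against the best distribution in hindsight. Later, \citet{elhanchi} obtained dynamic regret bounds for SGD with decreasing step sizes.

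These guarantees compare a learned sampler with a benchmark that is unavailable before the run. They do not compare it with the alternatives that \emph{are} available. One could choose the best distribution that the prior knowledge allows. One could also spend part of the budget on a pilot run, estimate the importance of each point, and freeze the distribution afterwards. How much better can an online sampler be, and does it need to be online at all?

Neighboring problems suggest that very little adaptivity should suffice. For estimating a mean over certain mixed-norm balls, \citet{heinrich} showed that a single pilot run beats every non-adaptive method by a factor of $T^{1/4}$ in the error, up to logarithms. (See \citet{krieg} for the power of adaptivity in other linear problems.) In stochastic bandits, $\cO(\log\log T)$ batches give near-optimal regret \citep{perchet}.

We show that optimization behaves differently. We model prior knowledge as an arbitrary convex set containing the vector of Lipschitz constants, and count the number $r$ of sampling distributions that a solver uses during $T$ queries. In this model, we
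\begin{itemize}
\setlength\itemsep{0.05em}
\item prove that, for every prior, no solver gains more than a factor $\cO(\min\{r,T^{1/3}\}^2)$ over clipped SGD with a suitable fixed distribution (Theorem~\ref{thm:general}),
\item show that this factor is attained for all $T$ and $r$ (Corollary~\ref{cor:tight}),
\item determine the minimax error of every permutation-invariant prior for all $T$ and $r$, with a simple matching algorithm (Theorem~\ref{thm:symmetric}).
\end{itemize}
None of these bounds hides a logarithm. The lower bounds concern the optimization error itself, and they hold for arbitrary randomized solvers, whether or not these form unbiased estimates. As an example, suppose we know only that the Lipschitz constants of the losses have average at most one. On the unit ball, the minimax error for $T\ge n$ is then of order
\begin{equation}\label{eq:intro}
\frac{1}{\sqrt T}+\frac1r\sqrt{\frac nT}+\Big(\frac nT\Big)^{3/2}.
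\end{equation}

To our knowledge, no earlier work bounds the gain from adaptive sampling in optimization for general priors, or relates it to the number of updates. The finite-sum lower bounds of \citet{woodworth} and \citet{mohri} use a known bound for each component, which leaves no importance weights to learn.

Our lower bound rests on a chain in which each link stays invisible until the preceding one has been solved, so that an update of the distribution helps with only one link. It builds on the shifted maxima of \citet{nemirovski} and the random directions of \citet{woodworth}. The closest construction is that of \citet{carmon}, who hide each link in a single component and obtain an $\Omega(n\eps^{-2/3})$ bound for minimizing a maximum of $n$ functions. What we add is a link that can be spread over the data in any way the prior permits, with each data point advancing it at its own speed. These speeds turn out to be dual to the bias and variance of clipped SGD.

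Section~\ref{sec:problem} sets up the model. Section~\ref{sec:general} treats general priors, and Section~\ref{sec:symmetric} treats permutation-invariant ones. Section~\ref{sec:examples} works out examples. Proofs that are only sketched in the text are given in full in the appendices.

\section{Motivation and Problem Definition}\label{sec:problem}

Let $\W$ be the Euclidean unit ball of $\R^d$, where $d$ is arbitrary. An \emph{instance} of~\eqref{eq:erm} consists of convex functions $f_1,\dots,f_n$ and measurable subgradient maps $g_i(w)\in\partial f_i(w)$. A query $(i,w)\in[n]\times\W$ returns $f_i(w)$ and $g_i(w)$. The \emph{profile} of the instance is the vector $G\in\R_+^n$ given by
\[
G(i):=\sup_{w\in\W}\|g_i(w)\|.
\]
If $G$ is known, then SGD with $p(i)\propto G(i)$ has error at most $\|G\|_1/\sqrt T$. The corresponding bound for uniform sampling is $\sqrt n\,\|G\|_2/\sqrt T$.

Usually the profile is only partly known. A \emph{prior} is a compact convex set $\K\subseteq\R_+^n$ that contains a non-zero vector and is closed under decreasing coordinates. An instance is \emph{admissible} if its profile lies in $\K$. Per-sample bounds, moment bounds of order at least one, bounds on the total weight of groups, and intersections of these are all priors. We write
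\[
\bG:=\max_{a\in\K}\|a\|_1,\qquad \|y\|_\K:=\max_{a\in\K}\ip{a}{y}\quad(y\in\R_+^n).
\]

\begin{figure}[h]
\begin{framed}
\begin{center}\textbf{Optimization with $r$ Sampling Schedules}\end{center}
The solver chooses a schedule, that is, a sequence $i_1,i_2,\ldots\in[n]$.\\
\textbf{for} $t=1,2,\dots$ until the solver stops \textbf{do}\\
\hspace*{1em} The solver chooses $w_t\in\W$ and receives $f_{i_t}(w_t)$ and $g_{i_t}(w_t)$.\\
\hspace*{1em} The solver may replace $i_{t+1},i_{t+2},\dots$, at most $r-1$ times in the whole run.\\
\textbf{end for}\\
The solver outputs $\hat w\in\W$.
\end{framed}
\caption{The protocol. Every choice may be random and may depend on all earlier answers.}
\label{fig:protocol}
\end{figure}

Solvers follow the protocol of Figure~\ref{fig:protocol}. For $T\in\N$ and $r\in\N\cup\{\infty\}$, a \emph{$(T,r)$-solver} never uses more than $r$ schedules, and makes at most $T$ queries in expectation on every admissible instance. The minimax error is
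\[
\Err_\K(T,r):=\sup_{d}\ \inf_{(T,r)\text{-solvers}}\ \sup_{\text{admissible instances}}\Big(\E L(\hat w)-\min_{w\in\W}L(w)\Big).
\]
Throughout, $c$, $C$ and the constants hidden in $\cO(\cdot)$, $\Omega(\cdot)$ and $\asymp$ are positive and universal.

\subsection{What Does the Number of Schedules Measure?}

The protocol restricts only how feedback influences \emph{which data points are read}. Query points, memory and computation are unrestricted.

Independent draws from a fixed distribution can be made in advance, so they form one schedule. The same holds for random reshuffling, fixed mini-batch designs, and full passes at predetermined times, as in SVRG \citep{johnson}. A pilot run followed by importance sampling uses two schedules. The solver also decides when to replace its schedule, so our lower bounds cover updates that are triggered by the data. With $r=\infty$ we obtain all randomized first-order methods, including those built on the bandit sampler of \citet{borsos}.

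Convexity of the prior matters. Suppose we knew that exactly one component is non-zero. One pass at the origin would either find it or show that the origin is optimal, and a second schedule could then read that component alone. Convexity removes this shortcut: if each of several points might be important, then all of them might be moderately important at once.

\section{General Priors}\label{sec:general}

In this section we compare arbitrary solvers with SGD under a fixed distribution. As in truncated importance sampling \citep{ionides}, we clip large estimates. Given $\delta>0$ and a positive vector $q$ whose sum $N$ is an integer, \emph{clipped SGD} starts at $w_1=0$, draws $I_1,\dots,I_N$ independently from $q/N$, and iterates
\begin{equation}\label{eq:sgd}
w_{t+1}=\Pi_\W\bigg(w_t-\mathrm{clip}\Big(\frac{g_{I_t}(w_t)}{\delta\,q(I_t)}\Big)\bigg).
\end{equation}
Here $\Pi_\W$ is the projection onto $\W$, and $\mathrm{clip}$ is the projection onto the ball of radius $2$. The output is the average of $w_1,\dots,w_N$. Our main result is the following.

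\begin{theorem}\label{thm:general}
For every prior $\K$ and all $T$ and $r$, there are $q$ and $\delta$ for which clipped SGD makes
\[
N\le C\,T\min\{r,T^{1/3}\}^2
\]
queries and has expected error at most $560\,\Err_\K(T,r)$ on every admissible instance.
\end{theorem}

For bounded $r$, the theorem says that importance-sampled SGD is minimax optimal for every prior, up to constant factors in the error and in the number of queries. For $r=\infty$ it gives $N=\cO(T^{5/3})$.

The proof goes through a covering problem. Call $q\in\R_+^n$ a \emph{$\delta$-cover} if
\begin{equation}\label{eq:cover}
\text{every } y\in[0,1]^n \text{ with } \sum_{i=1}^n q(i)y(i)^2<1 \text{ satisfies } \|y\|_\K\le\delta .
\end{equation}
We first show that a cover is a good sampling distribution. We then show that if no small cover exists, there is a hard instance for every solver.

\begin{lemma}\label{lem:sgd}
If $q$ is a positive $\delta$-cover with integer sum, then clipped SGD has expected error at most $7\delta/2$ on every admissible instance.
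\end{lemma}
\begin{proof}[Proof sketch]
Let $y(i)$ be half the length of the clipped step that component $i$ would produce. Applying~\eqref{eq:cover} to this vector bounds both the second moment and the gradient mass lost to clipping. See Appendix~\ref{app:sgd}.
\end{proof}

The next lemma is the source of all our lower bounds. In it, $a_j(i)$ is the weight with which component $i$ carries the $j$th link of a chain, and $y_j(i)^2$ is, up to a constant, the fraction of that link revealed by one query to component $i$.

\begin{lemma}\label{lem:hard}
Let $J\in\N$, $m,\mu>0$, $\rho\in(0,1]$ and $T\le Jm/256$. Let $(a_j,y_j)_{j\in[J]}$ be random pairs with values in a finite set $\mathcal V\subseteq\R_+^n\times[0,1]^n$, such that for all $i$ and $j$,
\[
\ip{a_j}{y_j}\ge\mu,\qquad \E\big[y_j(i)^2\,\big|\,(a_{j'},y_{j'})_{j'<j}\big]\le\frac1m .
\]
Assume that one of the following holds:
\[
\text{(i) } J\ge4r;\qquad \text{(ii) } y_j\in\{0,1\}^n \text{ always};\qquad \text{(iii) } y_j(i)^2\le 1/m \text{ always}.
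\]
From the pairs and independent randomness one can build an instance with non-negative components, with profile at most $\sum_j a_j$, and with $L(w^*)=0$ for some $\|w^*\|\le\rho$. Every solver that uses at most $r$ schedules, and at most $T$ queries in expectation on this instance, satisfies
\[
\E L(\hat w)\ge\frac{\rho\mu}{9\sqrt J}.
\]
The construction depends on the law of the pairs only through $\mathcal V$.
\end{lemma}
\begin{proof}[Proof sketch]
Link $j$ penalizes the difference $z_{j-1}-z_j$ of two hidden coordinates, and vanishes until $z_{j-1}$ has been found. It conceals $z_j$ behind a row of decoy coordinates, of which a query to component $i$ exposes a fraction of at most $2y_j(i)^2$. When link $j$ becomes visible, the current schedule was chosen without seeing $y_j$. That schedule therefore typically needs $\Omega(m)$ queries to get past the decoys. The solver can replace it, but in case (i) it can do so for only a quarter of the links. In case (ii) it learns nothing about $y_j$ before the first hit, and in case (iii) all components are slow. See Appendix~\ref{app:hard}.
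\end{proof}

Taking $J=\rho=1$, $m=256T$ and $y_1=m^{-1/2}\one$ in case (iii) recovers the classical bound
\begin{equation}\label{eq:classical}
\bG\le144\sqrt T\,\Err_\K(T,r).
\end{equation}
The other two cases yield a small cover.

\begin{lemma}\label{lem:cover}
Let $\eps=\Err_\K(T,r)$. There is a $160\eps$-cover $q$ with $\|q\|_1\le C\,T\min\{r,T^{1/3}\}^2$.
\end{lemma}
\begin{proof}[Proof sketch]
If a set of vectors $y$ is expensive to cover, the minimax theorem gives a distribution on it under which every $\E\,y(i)^2$ is small. We draw $J$ links independently from this distribution and give each of them weight $1/J$, which is admissible because $\K$ is convex. Lemma~\ref{lem:hard} then shows that the vectors with $\|y\|_\K\ge10J^{3/2}\eps$ can be covered with mass $\cO(T/J)$. Rescaling handles the entries of $y$ below $J^{-3/2}$, at cost $\cO(J^3\cdot T/J)=\cO(TJ^2)$. Larger entries are handled one scale at a time by case (ii), with shorter chains. See Appendix~\ref{app:cover}.
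\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take $q$ from Lemma~\ref{lem:cover}, and add a positive vector to it so that its sum becomes $\lfloor\|q\|_1\rfloor+1$. The result is still a $160\eps$-cover, and Lemma~\ref{lem:sgd} applies.
\end{proof}

\section{The Symmetric Setting}\label{sec:symmetric}

We now assume that $\K$ is \emph{symmetric}, meaning invariant under permutations of the coordinates. Such a prior says how uneven the data can be, but not which points are important. For $a\in\R_+^n$, let $a_{(1)}\ge a_{(2)}\ge\cdots$ be its sorted entries, padded with zeros. For $J,B\in[n]$ define
\[
\beta_J:=\max_{a\in\K}\bigg(\sum_{l\ge1}a_{(lJ)}^2\bigg)^{1/2},\qquad
\gamma_B:=\max_{a\in\K}\bigg(\sum_{l\ge1}\Big(\sum_{(l-1)B<i\le lB}a_{(i)}\Big)^2\bigg)^{1/2}.
\]
The quantity $\sqrt n\,\beta_1$ governs uniform sampling. The next theorem shows that $J$ distributions and $J$ passes have the effect of keeping only every $J$th entry of the sorted profile.

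\begin{theorem}\label{thm:symmetric}
Let $\K$ be a symmetric prior.
\begin{enumerate}
\item[(a)] If $T\ge n$ and $J=\min\{r,\lfloor T/n\rfloor,n\}$, then
\[
\Err_\K(T,r)\asymp\frac{\bG+\sqrt n\,\beta_J}{\sqrt T}.
\]
\item[(b)] If $T\le n$, then $\Err_\K(T,r)\asymp\gamma_{\lfloor n/T\rfloor}$ for every $r$, and clipped SGD with uniform sampling attains this error.
\end{enumerate}
\end{theorem}

By part (b), adaptive sampling has no minimax advantage during the first pass. This complements the assumption $T\ge n$ of \citet{borsos}.

The upper bound in part (a) is achieved by Algorithm~\ref{alg:lvr}. It records the largest gradient norm $h(i)$ seen so far for each component, but samples according to an older copy $\hh$. It measures how much it has learned by
\[
\Psi(h):=\sum_{i=1}^n\psi(h(i)),\qquad \psi(x):=x\min\{x,\beta\},
\]
and refreshes the copy only when $\Psi$ has grown enough.

\begin{algorithm}[t]
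\caption{Lazy Variance Reducer}\label{alg:lvr}
\begin{algorithmic}
\State \textbf{Input:} $\bG,\beta,\eta,R,N$
\State Set $w=c=0$ and $\hh=0$. For all $i$, query and store $g_i(c)$, and set $h(i)=\|g_i(c)\|$.
\For{$t=1$ \textbf{to} $N$}
\State If $\Psi(h)-\Psi(\hh)>2\beta^2$, set $\hh\gets h$.
\State Set $w_t=w$ and $p_t(i)\propto\hh(i)+\bG/n$. Draw $I_t\sim p_t$ and query $g=g_{I_t}(w_t)$.
\State Set $v=g$ if $\|g\|\le\max\{2h(I_t),\beta\}$, and $v=g_{I_t}(c)$ otherwise.
\State Update $h(I_t)\gets\max\{h(I_t),\|g\|\}$ and $w\gets\Pi_\W\big(w_t-\eta v/p_t(I_t)\big)$.
\If{$\|w-c\|>R$}
\State Set $c\gets(w+c)/2$, and then $w\gets c$.
\State For all $i$, query and store $g_i(c)$, and set $h(i)\gets\max\{h(i),\|g_i(c)\|\}$.
\EndIf
\EndFor
\State \textbf{Output:} $\hat w=\frac1N\sum_{t=1}^Nw_t$
\end{algorithmic}
\end{algorithm}

An unexpectedly large gradient is replaced by the gradient of the same component at a nearby anchor $c$. Unlike a clipped gradient, the replacement still defines a valid lower bound on $f_i$. The resulting bias therefore scales with the distance $R$ to the anchor, and not with the diameter of $\W$.

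Several ingredients have precedents. Rare switching by a potential appears in \citet{abbasi}, running maxima as thresholds in \citet{cutkosky}, anchors in SVRG \citep{johnson}, and the midpoint step in Lookahead \citep{lookahead}.

\begin{lemma}\label{lem:lvr}
Let $\K$ be symmetric, $T\ge8n$, and $J\le\min\{T/n,n\}$. Set $\beta=\beta_J$, $\sigma=\bG+\sqrt n\,\beta$, and
\[
\eta=\frac1{100\sigma\sqrt T},\qquad R=8\sqrt{n/T},\qquad N=\lfloor T/4\rfloor .
\]
Then Algorithm~\ref{alg:lvr} can be run as a $(T,J)$-solver, and its expected error is at most $1600\,\sigma/\sqrt T$.
\end{lemma}
\begin{proof}[Proof sketch]
On $\K$ we have $\Psi\le2J\beta^2$, which bounds the number of updates. Every unexpectedly large gradient increases $\Psi$, and this increase pays for its bias and variance. Finally, each move of the anchor decreases $\|w-w^*\|^2+\|c-w^*\|^2$ by at least $R^2/2$, so the expected number of full passes is $\cO(1/R^2)$. See Appendix~\ref{app:lvr}.
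\end{proof}

For the lower bounds we run several chains side by side.

\begin{lemma}\label{lem:parallel}
Let $\K$ be symmetric, $J,B\in\N$, and $b_1,\dots,b_{l_0}\ge0$ with $l_0JB\le n/2$. Suppose that $\K$ contains the vector that has $JB$ entries equal to $b_l/B$ for each $l$, and zeros elsewhere. Put $\theta=\min\{1,\sqrt{2Jn/(TB)}\}$. If $\theta=1$ or $J\ge r$, then
\[
\Err_\K(T,r)\ge c\,\theta\,\|b\|_2/\sqrt J .
\]
\end{lemma}
\begin{proof}[Proof sketch]
For each $l$, place a chain of radius $b_l/\|b\|_2$ in its own subspace, and let random sets of $B$ components carry its links. Lemma~\ref{lem:hard} applies to each chain even if all the other chains are disclosed. See Appendix~\ref{app:parallel}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:symmetric}]
By symmetry and convexity, replacing some entries of a vector in $\K$ by their average gives another vector in $\K$. Applying this to the $J$ largest entries gives the first of the following bounds, and monotonicity of the sorted entries gives the second:
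\begin{equation}\label{eq:headtail}
\sum_{i\le J}a_{(i)}\le J\beta_J,\qquad \sum_{i>J}a_{(i)}^2\le J\beta_J^2\qquad(a\in\K).
\end{equation}

\textbf{Part (a).} For $T\ge8n$, the upper bound is Lemma~\ref{lem:lvr}. For $T<8n$ we have $J\le7$, and~\eqref{eq:headtail} gives $\|G\|_2\le2J\beta_J$. Hence plain SGD with uniform sampling suffices.

For the lower bound, let $a$ attain $\beta_J$, and set $b_l=a_{(lJ)}$ for $l\le l_0=\lfloor n/(2J)\rfloor$. Each omitted entry $a_{(lJ)}$ is at most $2\bG/n$, so
\[
\sqrt n\,\beta_J\le\sqrt n\,\|b\|_2+2\bG.
\]
In view of~\eqref{eq:classical}, it remains to show that $\Err_\K(T,r)\ge c\|b\|_2\sqrt{n/T}$. If $J=n$, then $l_0=0$ and there is nothing to show. Otherwise we apply Lemma~\ref{lem:parallel} with $B=1$. The required vector is dominated by a permutation of $a$. Either $J=r$, or else $J=\lfloor T/n\rfloor$ and $\theta=1$. In both cases $\theta\ge\sqrt{Jn/T}$, which gives the claim.

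\textbf{Part (b).} Let $B=\lfloor n/T\rfloor$. For $a\in\K$, let $b_l$ be the sum of the $l$th block of $B$ sorted entries. Entries in block $l+1$ are at most $b_l/B$, so $\sum_{i>B}a_{(i)}^2\le\gamma_B^2/B$. If $y\in[0,1]^n$ and $(T/n)\|y\|_2^2<1$, then $\|y\|_2^2\le2B$, and therefore
\[
\ip ay\le b_1+\sqrt{2B}\cdot\gamma_B/\sqrt B\le3\gamma_B.
\]
Thus $q=(T/n)\one$ is a $3\gamma_B$-cover, and Lemma~\ref{lem:sgd} gives the upper bound.

For the lower bound, let $a$ attain $\gamma_B$ and put $l_0=\lfloor n/(2B)\rfloor$. For $l>l_0$ we have $b_l\le\bG/l\le2\bG/T$. Hence $\sum_{l>l_0}b_l^2\le2\bG^2/T$, which is controlled by~\eqref{eq:classical}. To the first $l_0$ blocks we apply Lemma~\ref{lem:parallel} with $J=1$. Here $\theta=1$, and the required vector is obtained by averaging $a$ within blocks and setting the remaining entries to zero.
\end{proof}

\section{Examples}\label{sec:examples}

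\subsection{Heavy-Tailed Data}

Suppose that $\ell(x_i,\cdot)$ has subgradients of norm at most $\Gamma_i$, and that we know only $\frac1n\sum_i\Gamma_i^\alpha\le1$ for some $\alpha\in[1,2]$. The prior is $\K_\alpha=\{a\in\R_+^n:\|a\|_\alpha\le n^{1/\alpha-1}\}$, and $\bG=1$. Since $J\sum_la_{(lJ)}^\alpha\le\|a\|_\alpha^\alpha$ and $\|\cdot\|_2\le\|\cdot\|_\alpha$, we have $\beta_J\le n^{1/\alpha-1}J^{-1/\alpha}$. A vector with $J$ equal non-zero entries attains this value. For $T\ge n$, Theorem~\ref{thm:symmetric} therefore gives
\begin{equation}\label{eq:moment}
\Err_{\K_\alpha}(T,r)\asymp\frac1{\sqrt T}\bigg(1+\frac{n^{1/\alpha-1/2}}{\min\{r,T/n\}^{1/\alpha}}\bigg).
\end{equation}
In this range, matching the rate $1/\sqrt T$ of a solver that knows every $\Gamma_i$ requires $\Omega(n^{1-\alpha/2})$ schedules and as many passes, and these amounts suffice.

The case $\alpha=1$ is~\eqref{eq:intro}, where the requirement is about $\sqrt n$ updates and $n^{3/2}$ queries. For comparison, the best bound on an individual $\Gamma_i^2$ under this prior is $n^2$. The regret bound of \citet{borsos} then reads $\tilde{\cO}(n^{7/3}T^{2/3})$, and it certifies the rate $1/\sqrt T$ only once $T$ reaches about $n^7$.

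\subsection{The Largest Possible Gain}

The same example shows that the factor in Theorem~\ref{thm:general} cannot be improved, even if clipped SGD is replaced by an arbitrary solver with one schedule.

\begin{corollary}\label{cor:tight}
For every $A\ge1$ there is $c_A>0$ with the following property. For all $T$ and $r$ there is a symmetric prior $\K$ such that, for all $N\in\N$,
\[
\Err_\K(N,1)\le A\cdot\Err_\K(T,r)\quad\Longrightarrow\quad N\ge c_A\,T\min\{r,T^{1/3}\}^2 .
\]
\end{corollary}
\begin{proof}
Let $J=\min\{r,\lfloor T^{1/3}\rfloor\}$, $n=J^2$ and $\K=\K_1$. Then $\min\{r,T/n\}\ge\sqrt n$, so~\eqref{eq:moment} gives $\Err_\K(T,r)\le C/\sqrt T$. By~\eqref{eq:moment} and monotonicity in $N$, we also have $\Err_\K(N,1)\ge c\min\{1,J/\sqrt N\}$. If $T>(AC/c)^2$, the hypothesis forces $N\ge(c/(AC))^2\,TJ^2$. Smaller values of $T$ are absorbed into $c_A$.
\end{proof}

\section{Conclusion and Future Work}

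Over convex priors on the Lipschitz constants, the largest speed-up that $r$ sampling distributions can provide is of order $\min\{r,T^{1/3}\}^2$. This gives a reason to treat variance reduction as an online problem. A data point may reveal its importance only after the solver has dealt with other important points, so in the worst case no preliminary phase can substitute for continued updates.

Our results are minimax statements for non-smooth losses in unrestricted dimension, and we have not optimized the constants. The corresponding trade-offs for smooth losses and in fixed dimension remain open. It would also be useful to know the exact minimax error for priors that are not symmetric, and to identify the priors for which a nearly optimal cover can be computed efficiently.

\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. In \emph{NeurIPS}, 2011.

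\bibitem[Alain et~al.(2015)]{alain}
G.~Alain, A.~Lamb, C.~Sankar, A.~Courville, and Y.~Bengio. Variance reduction in SGD by distributed importance sampling. arXiv:1511.06481, 2015.

\bibitem[Borsos et~al.(2018)]{borsos}
Z.~Borsos, A.~Krause, and K.~Y. Levy. Online variance reduction for stochastic optimization. In \emph{COLT}, 2018. arXiv:1802.04715.

\bibitem[Carmon et~al.(2021)]{carmon}
Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. In \emph{COLT}, 2021.

\bibitem[Cutkosky(2019)]{cutkosky}
A.~Cutkosky. Artificial constraints and hints for unbounded online learning. In \emph{COLT}, 2019.

\bibitem[El~Hanchi and Stephens(2020)]{elhanchi}
A.~El~Hanchi and D.~A. Stephens. Adaptive importance sampling for finite-sum optimization and sampling with decreasing step-sizes. In \emph{NeurIPS}, 2020. arXiv:2103.12243.

\bibitem[Heinrich(2024)]{heinrich}
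S.~Heinrich. Randomized complexity of mean computation and the adaption problem. arXiv:2401.14100, 2024.

\bibitem[Ionides(2008)]{ionides}
E.~L. Ionides. Truncated importance sampling. \emph{Journal of Computational and Graphical Statistics}, 17(2), 2008.

\bibitem[Johnson and Zhang(2013)]{johnson}
R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In \emph{NeurIPS}, 2013.

\bibitem[Krieg et~al.(2024)]{krieg}
D.~Krieg, E.~Novak, and M.~Ullrich. On the power of adaption and randomization. arXiv:2406.07108, 2024.

\bibitem[Mohri et~al.(2026)]{mohri}
C.~Mohri, A.~Globerson, H.~Kaplan, T.~Koren, and Y.~Mansour. Cost-aware learning. arXiv:2604.28020, 2026.

\bibitem[Namkoong et~al.(2017)]{namkoong}
H.~Namkoong, A.~Sinha, S.~Yadlowsky, and J.~C. Duchi. Adaptive sampling probabilities for non-smooth optimization. In \emph{ICML}, 2017.

\bibitem[Needell et~al.(2014)]{needell}
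D.~Needell, N.~Srebro, and R.~Ward. Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm. In \emph{NeurIPS}, 2014. arXiv:1310.5715.

\bibitem[Nemirovski(1994)]{nemirovski}
A.~Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{Journal of Complexity}, 10(4), 1994.

\bibitem[Perchet et~al.(2016)]{perchet}
V.~Perchet, P.~Rigollet, S.~Chassang, and E.~Snowberg. Batched bandit problems. \emph{Annals of Statistics}, 44(2), 2016.

\bibitem[Salehi et~al.(2017)]{salehi}
F.~Salehi, L.~E. Celis, and P.~Thiran. Stochastic optimization with bandit sampling. arXiv:1708.02544, 2017.

\bibitem[Stich et~al.(2017)]{stich}
S.~U. Stich, A.~Raj, and M.~Jaggi. Safe adaptive importance sampling. In \emph{NeurIPS}, 2017.

\bibitem[Woodworth and Srebro(2016)]{woodworth}
B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{NeurIPS}, 2016.

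\bibitem[Zhang et~al.(2019)]{lookahead}
M.~R. Zhang, J.~Lucas, G.~Hinton, and J.~Ba. Lookahead optimizer: $k$ steps forward, 1 step back. In \emph{NeurIPS}, 2019.

\bibitem[Zhao and Zhang(2015)]{zhao}
P.~Zhao and T.~Zhang. Stochastic optimization with importance sampling for regularized loss minimization. In \emph{ICML}, 2015.

\end{thebibliography}

\newpage
\appendix

\section{Proof of Lemma~\ref{lem:hard}}\label{app:hard}

\begin{proof}
Round every non-zero $y_j(i)$ down to a power of two. This preserves the moment condition and each of (i)--(iii), and it leaves $\ip{a_j}{y_j}\ge\mu/2$. Choose a power of four $k$ such that $ky^2$ is an integer for every rounded value $y$ arising from $\mathcal V$. The parameters $\kappa>0$ and $d_0\in\N$ will be chosen at the end.

\paragraph{Step 1: the instance.}
Link $j\in[J]$ owns $k$ decoy coordinates $\xi_{j,1},\dots,\xi_{j,k}$ and a gate coordinate $z_j$. Split $w\in\R^{J(k+1)d_0}$ into blocks of length $d_0$, one for each coordinate. The value of a coordinate is the inner product of its block with a uniformly random unit vector, called its \emph{direction}. The directions are independent of each other and of the pairs. We also define the constant $z_0:=\rho/\sqrt{2J}$.

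For a rounded value $y>0$, put $s=ky^2$ and cut the decoys of link $j$ into $k/s$ consecutive windows of length $s$. Define the linear forms
\[
\lambda_e=\frac1{\sqrt s}\sum_{(e-1)s<l\le es}\xi_{j,l}\quad(1\le e\le k/s),\qquad \lambda_{k/s+1}=y\,z_j,
\]
and the convex function
\[
\phi_{j,y}(w)=\max\Big\{0,\ \max_{1\le e\le k/s+1}\big(y\,z_{j-1}-\lambda_e-e\kappa\big)\Big\}.
\]
Its subgradient is taken to be the gradient of the first maximizing piece, which has norm at most $\sqrt2$. With $\phi_{j,0}=0$, set
\[
f_i=\frac1{\sqrt2}\sum_{j=1}^Ja_j(i)\,\phi_{j,y_j(i)} .
\]
The components are non-negative, and the profile is at most $\sum_ja_j$.

Let $w^*$ be the shortest vector whose gates all equal $z_0$ and whose decoys all equal $z_0/\sqrt k$. Then $\|w^*\|^2=2Jz_0^2=\rho^2$. At $w^*$ every $\lambda_e$ equals $yz_0$, so $L(w^*)=0$.

Keeping only the zero piece and the last piece shows that $\phi_{j,y}\ge y(z_{j-1}-z_j)_+-(k+1)\kappa$. Summing over $i$ and $j$ gives
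\begin{equation}\label{eq:value}
L(w)\ge\frac{\mu}{2\sqrt2}\,(z_0-z_J)-(k+1)\kappa\sum_{j}\|a_j\|_1 .
\end{equation}

\paragraph{Step 2: an idealized oracle.}
We keep track of an \emph{open} link $j$ and a counter $P$, starting from $j=1$ and $P=0$. The \emph{exposed} coordinates are those of links $1,\dots,j-1$ and the first $P$ decoys of link $j$. A query to component $i$ increases $P$ by $2ky_j(i)^2$. If this makes $P\ge k$, then link $j$ \emph{closes}, and link $j+1$ opens with $P=0$. Thus a link closes exactly when the sum of $y_j(i)^2$ over the queries made since its opening reaches $1/2$.

Consider a query $(i,w)$ made in state $(j,P)$. The \emph{ideal oracle} answers it using a truncated version of $f_i$:
\begin{itemize}
\setlength\itemsep{0em}
\item links before $j$ are kept, and links after $j$ are dropped;
\item if $y=y_j(i)>0$ and $s=ky^2$, the pieces of $\phi_{j,y}$ with $e>e_0:=\lceil P/s\rceil+1$ are dropped.
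\end{itemize}
Once all links have closed, nothing is dropped. Note that $e_0s<P+2s$. If $e_0\le k/s$, the retained pieces involve only decoys with index at most $P+2s$. If $e_0=k/s+1$, then $P+2s>k$ and the link closes. In either case, the answer involves only coordinates that are exposed after the query.

Call $w$ \emph{typical} if all coordinates that are unexposed before the query have absolute value at most $\kappa/(3\sqrt k)$. At a typical point, the ideal and true answers agree. Indeed, every form $\lambda_e$ that involves only unexposed coordinates has absolute value at most $\kappa/3$. For $j'>j$ the gate $z_{j'-1}$ is also unexposed, so every non-constant piece of link $j'$ is at most $-\kappa/3$. In link $j$, the forms $\lambda_e$ with $e\ge e_0$ involve only unexposed coordinates, so piece $e_0$ exceeds each later piece by at least $\kappa/3$.

Run the solver against the ideal oracle for at most $4T$ queries, and condition on its random bits and on all the pairs. At each moment, the history and the set of exposed coordinates are determined by the exposed directions. The remaining directions are therefore still independent and uniform. So at the next query point, or at the output, each unexposed coordinate has conditional second moment at most $1/d_0$.

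Let $\mathcal E_1$ be the event that all query points of the ideal run are typical, and so is its output if there is one. Chebyshev's inequality and a union bound give
\begin{equation}\label{eq:typical}
\Pr(\mathcal E_1^c)\le(4T+1)\,J(k+1)\,\frac{9k}{\kappa^2d_0}.
\end{equation}
On $\mathcal E_1$, the true and ideal runs coincide for the first $4T$ queries.

\paragraph{Step 3: links close slowly.}
Let $\mathcal E_2$ be the event that link $J$ does not close in the ideal run. We claim that $\Pr(\mathcal E_2)\ge3/4$. In case (iii), every link needs at least $m/2$ queries to close. Since $Jm/2>4T$, the claim is immediate.

For the other two cases, let $M=\lfloor m/16\rfloor$. At the moment when link $j$ opens, we form a list of at most $M$ indices.
\begin{itemize}
\setlength\itemsep{0em}
\item In case (i), the list consists of the next $M$ entries of the current schedule.
\item In case (ii), it consists of the next $M$ components that the solver would query if all further answers were computed from links $1,\dots,j-1$ alone. The list is shorter if the solver would stop earlier.
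\end{itemize}
Both the list and the event that link $j$ opens are determined by the solver's random bits, the directions, and the pairs with index below $j$.

Call link $j$ \emph{lucky} if it opens and the sum of $y_j(i)^2$ over its list is at least $1/2$. By the moment condition and Markov's inequality, this has probability at most $2M/m\le1/8$. Hence, with probability at least $3/4$, at most $J/2$ links are lucky. Suppose that this happens and that all $J$ links nevertheless close.

In case (i), the schedule is replaced fewer than $J/4$ times. So there are at least $J/4$ unlucky links that see no replacement between opening and closing. During each of these, the solver follows the list and cannot close the link within it.

In case (ii), the list of an unlucky link contains only components with $y_j(i)=0$. Their ideal answers are computed from links $1,\dots,j-1$ alone. So again the solver follows the list and makes no progress on the link.

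In both cases, at least $J/4$ links take at least $M+1>m/16$ queries each. The total exceeds $Jm/64\ge4T$, a contradiction. This proves the claim.

\paragraph{Step 4: conclusion.}
Let $\mathcal E_3$ be the event that the true run stops within $4T$ queries. By Markov's inequality, $\Pr(\mathcal E_3)\ge3/4$. On $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$, the gate $z_J$ is unexposed at the end and the output is typical, so $|z_J|\le\kappa$ at $\hat w$. This event has probability at least $1/2-\Pr(\mathcal E_1^c)$, and $L\ge0$ everywhere.

Now choose $\kappa$ small and then $d_0$ large, depending only on $T,J,\mu,\rho$ and $\mathcal V$. By~\eqref{eq:value} and~\eqref{eq:typical}, the resulting lower bound on $\E L(\hat w)$ can be made arbitrarily close to
\[
\frac12\cdot\frac{\mu z_0}{2\sqrt2}=\frac{\rho\mu}{8\sqrt J}.
\]
In particular, it can be made to exceed $\rho\mu/(9\sqrt J)$.
\end{proof}

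\section{Proofs for General Priors}

\subsection{Proof of Lemma~\ref{lem:sgd}}\label{app:sgd}
\begin{proof}
Fix $w\in\W$ and let $a(i)=\|g_i(w)\|$, so that $a\in\K$. Put
\[
y(i)=\min\Big\{1,\frac{a(i)}{2\delta q(i)}\Big\},\qquad Q=\sum_iq(i)y(i)^2 .
\]
Since $a(i)\ge2\delta q(i)y(i)$, we have $\ip ay\ge2\delta Q$. If $Q\ge1$, then applying~\eqref{eq:cover} to $y/\sqrt{2Q}$ gives $\ip ay\le\delta\sqrt{2Q}<2\delta Q$, which is impossible. So $Q<1$, and~\eqref{eq:cover} yields $\ip ay\le\delta$. This in turn gives $Q\le1/2$.

Let $v_i$ be the projection of $g_i(w)$ onto the ball of radius $2\delta q(i)$. With $p=q/N$ and $\eta=1/(\delta N)$, the step in~\eqref{eq:sgd} is $\eta v_{I_t}/p(I_t)$. We have $\|v_i\|=2\delta q(i)y(i)$, and $v_i=g_i(w)$ unless $y(i)=1$. Therefore
\[
\sum_i\frac{\|v_i\|^2}{p(i)}=4\delta^2NQ\le2\delta^2N,\qquad \sum_i\|g_i(w)-v_i\|\le\ip ay\le\delta .
\]
Let $w^*$ minimize $L$ on $\W$. Since $\|w-w^*\|\le2$, convexity gives $L(w)-L(w^*)\le\ip{\sum_iv_i}{w-w^*}+2\delta$. Expanding $\|w_{t+1}-w^*\|^2$, taking expectations and summing over $t$, we obtain
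\[
\E L(\hat w)-L(w^*)\le\frac1{2\eta N}+\frac\eta2\cdot2\delta^2N+2\delta=\frac{7\delta}2.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cover}}\label{app:cover}
\begin{proof}
By~\eqref{eq:classical}, we have $\eps>0$.

\paragraph{Step 1: covering one scale.}
Let $J\in\N$. Let $Y=\{0,1\}^n$, or let $Y=[0,1]^n$ provided that $J\ge4r$. We claim that there is $q\in\R_+^n$ with $\|q\|_1=m:=256T/J$ such that
\begin{equation}\label{eq:onescale}
\sum_iq(i)y(i)^2\ge1\quad\text{for all }y\in Y\text{ with }\|y\|_\K\ge10J^{3/2}\eps .
\end{equation}
The vectors $q$ of mass $m$ form a compact set, and each constraint is closed. It therefore suffices to satisfy the constraints of an arbitrary finite set $Y_0$ of such vectors $y$.

Suppose this is impossible. By the minimax theorem, there is a distribution on $Y_0$ under which $\E\,y(i)^2\le1/m$ for every $i$. Draw $y_1,\dots,y_J$ independently from it, and let $Ja_j\in\K$ attain $\|y_j\|_\K$. Then $\sum_ja_j\in\K$ by convexity, and $\ip{a_j}{y_j}\ge10\sqrt J\,\eps$. Lemma~\ref{lem:hard} with $\rho=1$, in case (i) or (ii), gives $\Err_\K(T,r)\ge10\eps/9$. This contradiction proves the claim.

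\paragraph{Step 2: combining the scales.}
Let $S\ge0$ be the least integer for which $J:=4^S\ge\min\{4r,T^{1/3}\}$. Then $J\le16\min\{r,T^{1/3}\}$.

For $0\le s<S$, put $j_s=\max\{0,2s-S\}$, and let $q_s$ satisfy~\eqref{eq:onescale} for $Y=\{0,1\}^n$ with $4^{j_s}$ in place of $J$. If $J\ge4r$, let $q_*$ satisfy~\eqref{eq:onescale} for $Y=[0,1]^n$ and $J$. Otherwise let $q_*=0$. Define
\[
q=64^Sq_*+\sum_{s<S}64^{s+1}q_s .
\]
Since $3s-j_s\le s+S$, its mass is
\[
\|q\|_1\le256T\Big(J^2+64\sum_{s<S}4^{s+S}\Big)\le6000\,TJ^2 .
\]

Let $y\in[0,1]^n$ satisfy $\sum_iq(i)y(i)^2<1$. Put $A_s=\{i:8^{-s-1}<y(i)\le8^{-s}\}$, and obtain $y'$ from $y$ by setting all entries above $8^{-S}$ to zero. Then $y\le y'+\sum_{s<S}8^{-s}\one_{A_s}$. As $\|\cdot\|_\K$ is monotone and subadditive, we may bound the terms separately.

For each $s<S$ we have $\sum_{i\in A_s}q_s(i)\le\sum_i64^{s+1}q_s(i)y(i)^2<1$. By~\eqref{eq:onescale}, this implies $\|\one_{A_s}\|_\K<10\cdot8^{j_s}\eps$. Hence
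\[
\sum_{s<S}8^{-s}\|\one_{A_s}\|_\K\le10\eps\sum_{s<S}\big(8^{-s}+8^{s-S}\big)\le13\eps .
\]
If $J\ge4r$, then $8^Sy'\in[0,1]^n$ and $\sum_iq_*(i)(8^Sy'(i))^2<1$. Since $J^{3/2}=8^S$, \eqref{eq:onescale} gives $\|y'\|_\K<10\eps$. Otherwise $J\ge T^{1/3}$, and~\eqref{eq:classical} gives $\|y'\|_\K\le8^{-S}\bG\le\bG/\sqrt T\le144\eps$. In both cases $\|y\|_\K\le160\eps$.
\end{proof}

\section{Proofs for the Symmetric Setting}

\subsection{Proof of Lemma~\ref{lem:lvr}}\label{app:lvr}
\begin{proof}
Throughout the run, $\hh\le h\le G$ and $\|g_i(c)\|\le h(i)$. Since $\|\hh\|_1\le\bG$,
\begin{equation}\label{eq:plower}
p_t(i)\ge\frac{\hh(i)}{2\bG}+\frac1{2n}.
\end{equation}
The ratio $\psi(x)/x$ is non-decreasing. Hence $\psi(x+x')\ge\psi(x)+\psi(x')$ and $\psi(x/2)\le\psi(x)/2$.

\paragraph{Step 1: the number of updates.}
By~\eqref{eq:headtail}, we have $\Psi(h)\le\Psi(G)\le\beta\cdot J\beta+J\beta^2=2J\beta^2$. Each update increases $\Psi(\hh)$ by more than $2\beta^2$, so there are at most $J-1$ updates.

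Whenever $I_t$ is drawn, $\Psi(h-\hh)\le\Psi(h)-\Psi(\hh)\le2\beta^2$. Every entry $x$ of $h-\hh$ is therefore at most $2\beta$, and so satisfies $x^2\le2\psi(x)$. It follows that
\begin{equation}\label{eq:stale}
\|h-\hh\|_2^2\le4\beta^2 .
\end{equation}

\paragraph{Step 2: bias and variance.}
Consider the state just before $I_t$ is drawn, and note that $\|w_t-c\|\le R$. Write $g_i=g_i(w_t)$. Let $v_i$ be the vector that the algorithm would use if $I_t=i$, and let
\[
D_t(i)=\big(\psi(\|g_i\|)-\psi(h(i))\big)_+
\]
be the resulting increase of $\Psi(h)$. The realized increases add up to at most $2J\beta^2$. By~\eqref{eq:plower} and $nJ\le T$,
\begin{equation}\label{eq:discover}
\E\sum_{t=1}^N\sum_iD_t(i)\le2n\,\E\sum_{t=1}^ND_t(I_t)\le4T\beta^2 .
\end{equation}

If $\|g_i\|>2h(i)$, then $D_t(i)\ge\psi(\|g_i\|)/2$. There are three cases:
\begin{itemize}
\setlength\itemsep{0em}
\item if $\|g_i\|\le2h(i)$, then $v_i=g_i$ and $\|v_i\|^2\le4h(i)^2$;
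\item if $2h(i)<\|g_i\|\le\beta$, then $v_i=g_i$ and $\|v_i\|^2\le2D_t(i)$;
\item otherwise $v_i=g_i(c)$, with $\|v_i\|\le h(i)\le\|g_i\|/2$ and $\|g_i\|\le2D_t(i)/\beta$.
\end{itemize}
In all cases $\|v_i\|^2\le4h(i)^2+2D_t(i)$. Using $h(i)^2\le2\hh(i)^2+2(h(i)-\hh(i))^2$ together with~\eqref{eq:plower} and~\eqref{eq:stale}, we get
\begin{equation}\label{eq:variance}
\sum_i\frac{\|v_i\|^2}{p_t(i)}\le16\bG^2+64n\beta^2+4n\sum_iD_t(i).
\end{equation}
By~\eqref{eq:discover}, the expected sum of~\eqref{eq:variance} over $t\le N$ is at most $80\sigma^2T$.

Let $w^*$ minimize $L$ on $\W$. In the third case, the subgradient inequalities at $w_t$ and at $c$ give
\begin{align*}
f_i(w_t)-f_i(w^*)&\le\ip{g_i}{w_t-c}+\ip{v_i}{c-w^*}\\
&=\ip{v_i}{w_t-w^*}+\ip{g_i-v_i}{w_t-c}\le\ip{v_i}{w_t-w^*}+\frac{3R}\beta D_t(i).
\end{align*}
In the first two cases the same bound follows directly from convexity. Summing over $i$,
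\begin{equation}\label{eq:bias}
L(w_t)-L(w^*)\le\Big\langle\sum_iv_i,\,w_t-w^*\Big\rangle+\frac{3R}\beta\sum_iD_t(i).
\end{equation}

\paragraph{Step 3: the error and the number of passes.}
Let $\Phi=\|w-w^*\|^2+\|c-w^*\|^2$, which is initially at most $2$. In conditional expectation, a gradient step increases $\Phi$ by at most
\[
-2\eta\Big\langle\sum_iv_i,\,w_t-w^*\Big\rangle+\eta^2\sum_i\frac{\|v_i\|^2}{p_t(i)}.
\]
By the parallelogram law, moving both $w$ and $c$ to their midpoint decreases $\Phi$ by $\|w-c\|^2/2>R^2/2$. Let $H$ be the number of such moves. Since $\Phi\ge0$, summing over $t$ and using~\eqref{eq:discover}--\eqref{eq:bias} gives
\[
\E\sum_{t=1}^N\big(L(w_t)-L(w^*)\big)+\frac{R^2}{4\eta}\,\E H\le\frac1\eta+40\eta\sigma^2T+12R\beta T\le200\,\sigma\sqrt T=\frac2\eta .
\]
Both terms on the left are non-negative. As $N\ge T/8$, the expected error of $\hat w$ is at most $1600\,\sigma/\sqrt T$. Moreover, $\E H\le8/R^2=T/(8n)$.

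\paragraph{Step 4: the schedules.}
Let the odd positions of the schedule cycle through $[n]$, and fill the even positions with independent draws from the current distribution. A gradient step consumes two positions and ignores the odd one. A full pass consumes $2n$ positions and ignores the even ones. The even positions are redrawn only when $\hh$ changes, so at most $J$ schedules are used. The expected number of queries is at most
\[
2N+2n(1+\E H)\le T/2+T/4+T/4=T.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:parallel}}\label{app:parallel}
\begin{proof}
We may assume that $l_0\ge1$ and that all $b_l$ are positive. Independently for each $u\in[1024]$, draw a uniformly random family of disjoint $B$-element sets $S_{u,l,j}\subseteq[n]$, indexed by $l\in[l_0]$ and $j\in[J]$.

Chain $l$ has $J'=1024J$ links, indexed by $(u,j)$ in lexicographic order. The pair belonging to link $(u,j)$ is
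\[
a=\frac{b_l}{1024B}\one_{S_{u,l,j}},\qquad y=\theta\,\one_{S_{u,l,j}},
\]
so that $\ip ay=\mu_l:=\theta b_l/1024$. Build each chain by Lemma~\ref{lem:hard} with $\rho_l=b_l/\|b\|_2$, on its own block of variables and with independent directions. Then add the resulting instances componentwise.

The sum of all the vectors $a$ is an average of $1024$ permutations of the vector in the hypothesis, so the combined instance is admissible. Since $\sum_l\rho_l^2=1$, its minimum over $\W$ is zero.

Fix $l$ and condition on all the other chains. A $(T,r)$-solver for the combined instance then gives a solver for chain $l$ with the same schedules and the same number of queries, because it can compute the contributions of the other chains itself. Given also the earlier links of chain $l$, the next set $S_{u,l,j}$ is a uniformly random $B$-element subset of a set of at least $n/2$ indices. Hence the moment condition of Lemma~\ref{lem:hard} holds with $m=n/(2B\theta^2)$, and
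\[
\frac{J'm}{256}=\frac{2Jn}{B\theta^2}\ge T .
\]
Case (i) applies if $J\ge r$, and case (ii) applies if $\theta=1$. So chain $l$ contributes at least $\rho_l\mu_l/(9\sqrt{J'})$ to $\E L(\hat w)$. Summing over $l$,
\[
\Err_\K(T,r)\ge\frac{\theta\,\|b\|_2}{9\cdot2^{15}\sqrt J}.\qedhere
\]
\end{proof}

\end{document}
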